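# Asymmetric Nash Seeking via Best-Response Queries: A Singular-Value Staircase of Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who knows its own cost, but sees its opponent only through an $L_2$-Lipschitz best-response map, can compute a Nash equilibrium at a linear rate under a dominance condition. We ask how many responses a *given* player must request, whether or not dominance holds. For a player whose own best response is piecewise smooth, the answer is governed by the largest number $r$ of singular values of its Jacobian that exceed $1/L_2$ at a single point. Outside finitely many values of $L_2$, and under a nondegeneracy condition when $r\le1$, the optimal expected number of queries for residual $\varepsilon$ is $\Theta(\log(1/\varepsilon))$ if $r=0$, $\Theta(\log^2(1/\varepsilon))$ if $r=1$, and $\Theta(\varepsilon^{1-r})$ if $r\ge2$. Thus the first singular value decides linear convergence, and the second decides whether polylogarithmically many queries suffice. One randomized algorithm attains all these rates without knowing $r$, and it tolerates response errors of order $\varepsilon$.

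## I. Introduction

An agent planning around another agent can often observe or simulate the other's reactions without knowing the objective behind them. Rabbani, Mojahed, and Nazari [1] model this as a two-player game in which Player 1 knows its own cost and evaluates Player 2's best-response map. Their projected gradient iteration converges linearly when $\mu>L_{12}L_2$. Here $\mu$ is Player 1's strong convexity constant, $L_{12}$ bounds the coupling, and $L_2$ is the Lipschitz constant of the response. In this model, Player 1's own computations are internal, while each response requires an interaction or a simulation. It is therefore natural to fix Player 1 and ask how few responses suffice.

General fixed-point theory describes two extremes. Contractions need $O(\log(1/\varepsilon))$ evaluations. Lipschitz self-maps of an $n$-dimensional cube, $n\ge2$, with constant above one need $\Theta(\varepsilon^{1-n})$, even with randomization [2]–[4]. Diakonikolas [5] gives efficient methods for intermediate classes whose expansion is limited by the target accuracy or by the residual. Roughgarden and Weinstein [6] study communication for a composition of two maps, with both maps chosen adversarially. These results do not determine the cost when one factor is fixed and known.

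Squared logarithms are known to arise from order structure. Etessami et al. [7] prove an $\Omega(\log^2)$ bound for planar Tarski fixed points by hiding a binary search along an unknown path. Hollender et al. [8] give an $O(\log^2)$ method for planar equations with one monotone coordinate. Our games need no order structure. We borrow the hidden-path idea of [7], but our opponent must contract strongly toward the path. Each of its answers is thus an accurate real-valued estimate of the path, and a different construction is needed.

Our algorithm also has classical ingredients. Bisection guided by topological degree, with the degree certified from boundary samples, is developed in [9]–[11]. Bounding adaptive subdivision by the size of near-solution sets is standard in Lipschitz optimization [12]. We show that Player 1's singular values control these sets for every opponent, and that the resulting rates are optimal. To our knowledge, no such player-by-player classification was known.

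The contributions are as follows.

- We define an expansion index $r$ from Player 1's data and $L_2$, and show that near-equilibria form an essentially $r$-dimensional set or smaller. The coupling may have full rank, and its expanding directions may vary from point to point.
- We give one algorithm, robust to inexact responses, that uses $O(\log(1/\varepsilon))$, $O(\log^2(1/\varepsilon))$, or $O(\varepsilon^{1-r})$ expected queries when $r=0$, $r=1$, or $r\ge2$.
- We prove matching lower bounds for each fixed nondegenerate Player 1, against all randomized algorithms (Theorem 2).
- For bilinear coupling, we attain the $\log^2$ rate deterministically, with no dependence on the dimension.

## II. Problem Formulation and Query Model

Player 1 chooses $x\in X_1\subset\mathbb R^{n}$ and has cost $J_1(x,y)$. Player 2 chooses $y\in X_2\subset\mathbb R^{n_2}$ and has best response $b=\mathrm{BR}_2$. Norms are Euclidean unless marked, and $\Pi$ is the projection onto $X_1$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros.

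**Assumption A.1.** Both $X_1$ and $X_2$ are nonempty, compact, and convex, and $X_2$ has nonempty interior. (The last property can be arranged by working in the affine hull of $X_2$.)

**Assumption A.2.** Each $J_1(\cdot,y)$ is differentiable and $\mu$-strongly convex, and $\nabla_xJ_1$ is $L_{12}$-Lipschitz in $y$.

**Assumption A.3.** The map $b$ belongs to the class $\mathcal L$ of all $L_2$-Lipschitz maps $X_1\to X_2$, where $L_2>0$.

Every $b\in\mathcal L$ is the best response of a strongly convex player, namely one with cost $\frac12\|y-b(x)\|^2$.

Let $R(y)=\arg\min_{x\in X_1}J_1(x,y)$. Adding the optimality conditions at $y$ and $y'$ gives

$$\mu\|R(y)-R(y')\|\le\|\nabla_xJ_1(R(y'),y)-\nabla_xJ_1(R(y'),y')\|.\tag{1}$$

Hence $R$ is $\ell$-Lipschitz with $\ell=L_{12}/\mu$. We measure accuracy by

$$\operatorname{res}(x)=\|x-R(b(x))\|,$$

which vanishes exactly when $(x,b(x))$ is a Nash equilibrium. Under the dominance condition of [1], $R\circ b$ is a contraction, so the residual is comparable to the distance from the equilibrium.

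An algorithm knows $J_1,X_1,X_2,L_2$. It may randomize and may query $b$ at adaptively chosen points. Only queries are counted. For every $b\in\mathcal L$, it must almost surely return $x\in X_1$ with $\operatorname{res}(x)\le\varepsilon$. Define

$$N(\varepsilon)=\inf_{\text{algorithms}}\ \sup_{b\in\mathcal L}\ \mathbb E[\text{number of queries}].$$

One query verifies an output, so by restarting, our lower bounds also apply to algorithms that succeed with probability $2/3$. Asymptotics refer to $\varepsilon\to0$. Unless stated otherwise, constants may depend on the known data, but never on $b$.

## III. Expansion Index & Size of the Near-Equilibrium Set

Constraints usually make $R$ nonsmooth, so we ask only for piecewise smoothness.

**Assumption B.1.** Every $y_0\in X_2$ is the center of an open ball $O$ carrying finitely many $C^1$ maps $R_i:O\to\mathbb R^n$ such that $R(y)\in\{R_i(y)\}_i$ for all $y\in O\cap X_2$.

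This holds whenever $X_1$ is a polytope and $J_1$ is $C^2$ near $X_1\times X_2$. Indeed, consider a face whose relative interior contains $R(y)$ for points $y$ arbitrarily close to $y_0$. The stationarity equation on its affine hull holds at $(R(y_0),y_0)$ and is nonsingular by strong convexity. The implicit function theorem gives one locally unique $C^1$ branch for each such face.

Let $\mathcal U$ be the set of interior points of $X_2$ near which $R$ is $C^1$. Define

$$s_j=\sup_{y\in\mathcal U}\sigma_j(DR(y)),\qquad r=\#\{j:\ L_2s_j>1\}.$$

We call $r$ the *expansion index*. We call $L_2$ *regular* if $L_2s_j\ne1$ for all $j$, which excludes at most $\min(n,n_2)$ values. Since $s_1\le\ell$, dominance implies $r=0$.

The upper bounds use the following weakening of dominance.

**Condition $\mathrm D_k$.** There are $q<1$, finitely many sets $W_i$ covering $X_2$, and linear maps $A_i:\mathbb R^{n_2}\to\mathbb R^k$ such that

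$$\|R(y)-R(y')\|\le\frac q{L_2}\|y-y'\|+\|A_i(y-y')\|\qquad(y,y'\in W_i).\tag{2}$$

**Lemma 1 (Dominance outside $k$ directions).** *Under A.1–A.2, Condition $\mathrm D_k$ holds in either of these cases:*

*(a) B.1 holds and $L_2s_{k+1}<1$;*

*(b) $J_1$ is $C^2$ near $X_1\times X_2$ and $\mu>L_2\bar\sigma$, where $\bar\sigma=\max_{X_1\times X_2}\sigma_{k+1}(\nabla^2_{xy}J_1)$.*

*Proof.* By the singular value decomposition, every matrix $M$ admits a matrix $A$ with $k$ rows such that

$$\|Mv\|\le\sigma_{k+1}(M)\|v\|+\|Av\|\quad\text{for all }v.\tag{3}$$

By compactness, it suffices to construct a finite cover near each $y_0\in X_2$, with a common $q$.

(a) Fix $q\in(L_2s_{k+1},1)$ and take $O,R_i$ from B.1. The sets $E_i=\{y\in O\cap\operatorname{int}X_2:R(y)=R_i(y)\}$ form a finite, relatively closed cover of $O\cap\operatorname{int}X_2$. The union of their interiors is therefore dense in $O\cap X_2$.

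Let $V_i$ be the closure of $\operatorname{int}E_i$ in $O\cap X_2$. These sets cover $O\cap X_2$. Since $\operatorname{int}E_i\subset\mathcal U$, continuity gives $R=R_i$ and $\sigma_{k+1}(DR_i)\le s_{k+1}$ on $V_i$.

Shrink $O$ so that it meets only those $V_i$ that contain $y_0$, and so that $\|DR_i-DR_i(y_0)\|\le q/L_2-s_{k+1}$ on $O$. The mean value inequality and (3), with $M=DR_i(y_0)$, give (2) on $V_i\cap O$.

(b) Fix $q\in(L_2\bar\sigma/\mu,1)$ and let $M=\nabla^2_{xy}J_1(R(y_0),y_0)$. For $y,y'$ near $y_0$, the right side of (1) is at most $\|M(y-y')\|+(\mu q/L_2-\bar\sigma)\|y-y'\|$. Apply (3). ∎

Case (b) allows any compact convex $X_1$. For $k=0$, it is the dominance condition of [1].

Extend the residual to $\mathbb R^n$ by

$$g(z)=z-R(b(\Pi z)).$$

This map is $\Lambda$-Lipschitz with $\Lambda=1+\ell L_2$. Since $R$ takes values in $X_1$, we have $\operatorname{res}(\Pi z)\le\|g(z)\|$.

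**Lemma 2 (Volume of near-equilibria).** *Under A.1–A.3 and $\mathrm D_k$, there is a constant $K$ such that, for every $b\in\mathcal L$, every $\delta>0$, and every box $Q$ with sides at most $s$,*

$$\operatorname{vol}\{z\in Q:\|g(z)\|\le\delta\}\le K(1+s/\delta)^k\delta^n.$$

*Proof.* Call this set $Z$ and put $y(z)=b(\Pi z)$. If $z,z'\in Z$ and $y(z),y(z')\in W_i$, then (2) gives

$$(1-q)\|z-z'\|\le2\delta+\|A_iy(z)-A_iy(z')\|.$$

The set $A_iy(Q)\subset\mathbb R^k$ has diameter at most $\|A_i\|L_2\sqrt n\,s$. It can therefore be covered by $O((1+s/\delta)^k)$ sets of diameter $\delta$. Taking preimages for each of the finitely many $i$ covers $Z$ by $O((1+s/\delta)^k)$ sets of diameter at most $3\delta/(1-q)$. ∎

Player 2 can bend the near-equilibrium set, but cannot give it more than $k$ dimensions. A random hyperplane should meet it in at most $k-1$ dimensions, and the next section exploits this.

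## IV. Random-Cut Bisection & Robustness to Inexact Responses

Set $\tau=\varepsilon/3$. We allow each answer to differ from the true response by an arbitrary vector of norm at most $\eta$, where $\ell\eta\le\tau$. Projecting the answer onto $X_2$ does not increase its error. One query at $\Pi z$ therefore gives a vector $\hat g(z)$ with

$$\|\hat g(z)-g(z)\|\le\tau.$$

For an $(n-1)$-dimensional box $F$, the procedure $\mathrm{Clear}(F)$ obtains $\hat g(z)$ at the center $z$ of $F$ and applies the first rule that fits:

1. If $\|\hat g(z)\|\le2\tau$, halt the whole algorithm and return $\Pi z$.
2. If $\|\hat g(z)\|>\tau+\Lambda\operatorname{diam}F$, declare $F$ *cleared*.
3. Otherwise, halve every side of $F$ and call $\mathrm{Clear}$ on the $2^{n-1}$ resulting boxes.

**Algorithm 1.** Start with $Q=Q_0$, a cube containing $X_1$ in its interior, and repeat the following round.

1. Choose a longest side of $Q$ and a uniformly random point in its middle third.
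2. Run $\mathrm{Clear}$ on the cross-section of $Q$ perpendicular to that side at that point.
3. Replace $Q$ by one of its two parts on which $g$ has nonzero Brouwer degree.

The proof below shows that step 3 needs no further query.

**Theorem 1 (Upper bounds with inexact responses).** *Suppose A.1–A.3 and $\mathrm D_k$ hold, and $\ell\eta\le\varepsilon/3$. Algorithm 1 always returns $x$ with $\operatorname{res}(x)\le\varepsilon$. Its expected number of queries is*

$$O(\log(1/\varepsilon))\ \text{ if }k=0,\qquad O(\log^2(1/\varepsilon))\ \text{ if }k=1,\qquad O(\varepsilon^{1-k})\ \text{ if }k\ge2.$$

*Proof.* A returned point has residual at most $3\tau=\varepsilon$. If a cell $F$ is split, then $2\tau<\|\hat g(z)\|\le\tau+\Lambda\operatorname{diam}F$. Hence

$$\tau<\Lambda\operatorname{diam}F\qquad\text{and}\qquad\|g\|\le4\Lambda\operatorname{diam}F\ \text{ on }F.\tag{4}$$

In particular, every call to $\mathrm{Clear}$ is finite.

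*The degree is known.* We use the standard homotopy, additivity, and existence properties of the degree [13]. Let $\mathcal G$ be the set of $\Lambda$-Lipschitz maps $g'$ that agree with all observations to within $\tau$ and satisfy $z-g'(z)\in X_1$ for all $z$. This set is convex, contains $g$, and is determined by the data.

No member of $\mathcal G$ vanishes on $\partial Q_0$ or on a cleared cell. These sets cover the boundaries of both parts in step 3. By linear homotopy, all members of $\mathcal G$ have the same degree on each part, so the data determine it.

On $Q_0$ the degree is one, by linear homotopy to $z\mapsto z-x_0$ with $x_0\in X_1$. By additivity, one of the two parts always has nonzero degree. Thus every retained box contains a zero of $g$.

*Number of rounds.* By induction, if $s$ is the longest side of $Q$, all sides lie in $[s/3,s]$. After $n$ further rounds, all sides are at most $2s/3$. Once $\Lambda\operatorname{diam}Q\le\tau$, we have $\|g\|\le\tau$ on $Q$, and the next query halts. There are therefore $O(\log(1/\varepsilon))$ rounds.

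*Cost of a round.* Condition on the past, and let $N_j$ count the cells split at recursion depth $j\ge0$. Such a cell has diameter at most $\sqrt n\,s2^{-j}$ and $(n-1)$-volume at least $(s2^{-j}/3)^{n-1}$. By (4), it lies in $\{\|g\|\le\delta_j\}$, where $\delta_j=4\Lambda\sqrt n\,s2^{-j}$.

The cut position has density $3/s$. Fubini's theorem and Lemma 2 give

$$\mathbb EN_j\le\frac3s\Big(\frac{3\cdot2^j}{s}\Big)^{n-1}K(1+2^j)^k\delta_j^n=O\big(2^{j(k-1)}\big).$$

Also by (4), $N_j=0$ unless $2^j<\Lambda\sqrt n\,s/\tau$. The round uses at most $1+2^{n-1}\sum_jN_j$ queries. Its expected cost is thus $O(1)$ for $k=0$, $O(\log(1/\varepsilon))$ for $k=1$, and $O(1+(s/\varepsilon)^{k-1})$ for $k\ge2$. Summing over the rounds, along which $s$ decays geometrically, proves the theorem. ∎

The algorithm never uses $k$, $W_i$, or $A_i$. In particular, it does not have to identify the expanding directions.

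## V. Lower Bounds & Optimal Rates

Responses are exact in this section. We first show that Player 2 can plant a fixed-point problem inside any given Player 1.

**Lemma 3 (Embedding).** *Let $y_0\in\mathcal U$, and suppose the top $d$ singular values of $DR(y_0)$ are positive. Let $\Sigma$ be their diagonal matrix, and fix $0<L'<L_2$. There are $\rho>0$ and a map $\pi:X_1\to[0,1]^d$ with the following property.*

*Every $f:[0,1]^d\to[0,1]^d$ with $\operatorname{Lip}(\Sigma^{-1}f)\le L'$ yields a response $b_f\in\mathcal L$ such that $b_f(x)$ is a known function of $f(\pi(x))$, and*

$$\operatorname{res}(x)\ge\rho\,\|\pi(x)-f(\pi(x))\|.$$

*Proof.* Put $x_0=R(y_0)$. Choose $U,V$ with $d$ orthonormal columns such that $U^\top DR(y_0)V=\Sigma$. The map

$$w\mapsto\Sigma^{-1}U^\top\big(R(y_0+Vw)-x_0\big)$$

fixes $0$ and has derivative $I$ there. On a small ball $O$ about $0$, it has an $(L_2/L')$-Lipschitz local inverse $\psi$ with $y_0+V\psi(O)\subset X_2$. Choose $\rho$ with $\rho\Sigma^{-1}[0,1]^d\subset O$.

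Let $p(x)=U^\top(x-x_0)/\rho$, let $\pi(x)$ be the projection of $p(x)$ onto $[0,1]^d$, and define

$$b_f(x)=y_0+V\psi\big(\rho\Sigma^{-1}f(\pi(x))\big).$$

Then $b_f\in\mathcal L$ and $p(R(b_f(x)))=f(\pi(x))$. Since $f(\pi(x))$ lies in the cube,

$$\operatorname{res}(x)\ge\rho\|p(x)-f(\pi(x))\|\ge\rho\|\pi(x)-f(\pi(x))\|.\qquad∎$$

For $r=1$, the lemma requires planar maps that barely expand in one coordinate and contract very strongly in the other. Even these force a nested search.

**Lemma 4 (Hidden path).** *Fix $\theta\in(0,1/9]$ and an integer $m\ge1$. Put $\kappa=4^{-m}$ and $C_\theta=8(2+1/\theta)$. There is a random map $f=(f_1,h):[0,1]^2\to[0,1]^2$, with $\operatorname{Lip}f_1\le1+2\theta$ and $\operatorname{Lip}h\le9\theta$, such that:*

*(a) almost surely finding $p$ with $\|p-f(p)\|<\theta\kappa/2$ takes at least $m^2/(2C_\theta)$ expected queries to $f$;*

*(b) almost surely finding $v$ with $|v-h(0,v)|<\kappa$ takes at least $m/C_\theta-1$ expected queries to $h(0,\cdot)$.*

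*Proof.* **Construction.** Let $w=2^{-m}$. Place *stations* at $u_j=jw$ for $0\le j\le2^m$, and put $a_j(u)=\theta(w-|u-u_j|)_+$. Draw independent fair bits $\xi_{j,i}$, $i\ge1$, and an independent uniform station index $S$. For $t\ge0$, define

$$\Gamma(u,t)=\sum_j\sum_{i\ge1}\xi_{j,i}\,\min\big\{a_j(u)2^{-i},\ (a_j(u)2^{1-i}-t)_+\big\}.$$

Call $a_j(u)2^{1-i}$ the *weight* of bit $(j,i)$ at $u$. The value $\Gamma(u,t)$ does not depend on bits of weight at most $t$. Thus $\Gamma(\cdot,0)$ is a random path, and $\Gamma(\cdot,t)$ is that path seen at resolution $t$.

The minimum above is the length of $(a_j2^{-i},a_j2^{1-i}]\cap(t,\infty)$. For fixed $j$ these intervals are disjoint, so the inner sum is $1$-Lipschitz in $t$. It is $2$-Lipschitz in $a_j$, by summing the termwise constants $2^{1-i}$. Only two stations contribute on each interval $[u_j,u_{j+1}]$. Hence $\Gamma$ is $2$-Lipschitz in $t$, is $4\theta$-Lipschitz in $u$, and takes values in $[0,\theta w]$.

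Since $2\theta<1$, the equation

$$h=\Gamma(u,\theta|v-h|)\tag{5}$$

has a unique solution $h(u,v)$. Comparing two points gives $|\Delta h|\le4\theta|\Delta u|+2\theta|\Delta v|+\frac12|\Delta h|$, so $\operatorname{Lip}h\le9\theta\le1$. Define

$$e=|v-h(u,v)|,\qquad\omega=(\kappa-e)_+,\qquad f_1(u,v)=u+\theta\operatorname{median}\{-\omega,\ u_S-u,\ \omega\}.$$

The median is $2$-Lipschitz, and $f_1$ lies between $u$ and $u_S$. So $f$ has the stated range and Lipschitz constants.

If $(u,v)$ has fixed-point residual below $\theta\kappa/2$, then $e<\kappa/2$. It follows that $\omega>\kappa/2$, and then that $|u-u_S|<\kappa/2<w/2$. A correct output in (a) therefore identifies $S$.

**Simulating $h$.** We answer queries by reading bits only when needed. At a query $(u,v)$, let $W$ be the largest weight of an unread bit. Solve (5) with all unread bits set to zero, obtaining $\tilde h$. If $\theta|v-\tilde h|\ge W$, answer $\tilde h$. Otherwise read an unread bit of weight $W$ and repeat.

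Put $t^*=\theta e$. The true and truncated versions of $\Gamma(u,t)$ agree for $t\ge W$. By uniqueness in (5), the stopping test holds exactly when $t^*\ge W$, and in that case $\tilde h=h$. So the answer is correct, and the bits read are precisely the previously unread bits of weight greater than $t^*$. At each station, the bits read so far form a prefix.

**Simulating $f_1$.** If $e\ge\kappa$, then $f_1=u$. If $e<\kappa$, let $u_j$ be a station nearest to $u$. Ask whether $S<j$, $S=j$, or $S>j$, unless this was asked before. The outcome determines $f_1$: if $S\ne j$, then $|u_S-u|\ge w/2\ge\omega$, and $u_S-u$ has the sign of $S-j$.

When $e<\kappa$, we have $a_j(u)\ge\theta w/2$. The first $m$ bits of station $j$ then have weight at least $\theta w2^{-m}=\theta\kappa>t^*$, so they have all been read. If the whole run reads $B$ bits and makes $I$ comparisons, it follows that

$$B\ge mI.\tag{6}$$

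**Each query reads few bits.** Every decision of the simulation depends only on the algorithm's coins, the bits already read, and earlier comparisons. Conditional on this history, the unread bits remain independent and fair.

Fix the history before a query $(u,v)$. Consider a station $j$ with $a_j(u)>0$ at which $i_0$ bits have been read, and put $A=a_j(u)2^{-i_0}$. Conditional also on all other stations, $\Gamma(u,0)$ is uniform on an interval of length $A$. By (5),

$$|v-\Gamma(u,0)|\le e+2t^*=(2+1/\theta)\,t^*.$$

Bit $(j,i_0+l)$ is read only if $t^*<A2^{1-l}$. This event therefore has probability at most $(2+1/\theta)2^{2-l}$. Summing over $l\ge1$ and at most two stations, the query reads at most $C_\theta$ bits in conditional expectation. If $T$ is the total number of queries, then

$$\mathbb EB\le C_\theta\,\mathbb ET.\tag{7}$$

**Conclusion.** For almost every fixed choice of bits and coins, the comparisons form a ternary decision tree that identifies the uniform index $S$. The entropy bound for prefix codes gives $\mathbb EI\ge\log_3(2^m+1)\ge m/2$. With (6) and (7), this proves (a).

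For (b), append one query at the output $(0,v)$. It has $e<\kappa$, so at least $m$ bits have then been read. Apply (7). ∎

For $r\ge2$ we use the following result of Chen and Teng [4, Theorem 2.2]. Call $G:\{0,\dots,M\}^d\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ a *discrete Brouwer function* if $v+G(v)$ always lies in the grid, and no two vertices of a unit cell carry opposite nonzero values. Every such function has a zero. For fixed $d\ge2$, any randomized algorithm that finds a zero needs $\Omega(M^{d-1})$ expected evaluations in the worst case.

**Theorem 2 (Optimal rates for a fixed player).** *Suppose A.1–A.3 and B.1 hold, $s_1>0$, and $L_2$ is regular.*

*(i) If $r=0$, then $N(\varepsilon)=\Theta(\log(1/\varepsilon))$.*

*(ii) If $r=1$, then $N(\varepsilon)=\Theta(\log^2(1/\varepsilon))$, provided some $y_0\in\mathcal U$ satisfies*

$$L_2\,\sigma_1(DR(y_0))>1,\qquad\sigma_2(DR(y_0))>0.\tag{8}$$

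*Without (8), the bounds $\Omega(\log(1/\varepsilon))$ and $O(\log^2(1/\varepsilon))$ still hold.*

*(iii) If $r\ge2$, then $N(\varepsilon)=\Theta(\varepsilon^{1-r})$.*

*Algorithm 1 attains all the upper bounds. The lower bounds do not require regularity of $L_2$.*

*Proof.* Regularity gives $L_2s_{r+1}<1$, so the upper bounds follow from Lemma 1(a) and Theorem 1. Below, $\sigma_j$ denotes $\sigma_j(DR(y_0))$.

*The logarithmic bound.* Choose $y_0\in\mathcal U$ with $\sigma_1>0$, and $\theta\le1/9$ with $9\theta/\sigma_1<L_2$. Apply Lemma 3 with $d=1$ to $h(0,\cdot)$. Take the largest $m$ with $\rho4^{-m}>\varepsilon$. Lemma 4(b) gives $N(\varepsilon)=\Omega(\log(1/\varepsilon))$.

*The squared logarithm.* Take $y_0$ as in (8). For small enough $\theta$, independent of $m$, the maps of Lemma 4 satisfy

$$\operatorname{Lip}(\Sigma^{-1}f)\le\frac{1+2\theta}{\sigma_1}+\frac{9\theta}{\sigma_2}<L_2.$$

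Apply Lemma 3 with $d=2$, and take the largest $m$ with $\rho\theta4^{-m}/2>\varepsilon$. Lemma 4(a) gives $N(\varepsilon)=\Omega(\log^2(1/\varepsilon))$.

*The power law.* Choose $y_0\in\mathcal U$ with $L_2\sigma_r>1$, and $\theta\in(0,1]$ with $1+2\theta\sqrt r<L_2\sigma_r$. Extend a discrete Brouwer function $G$ multilinearly to $[0,M]^r$. The extension is $2\sqrt r$-Lipschitz. Put

$$f(p)=p+\frac\theta M\,G(Mp),\qquad p\in[0,1]^r.$$

The point $Mf(p)$ is a convex combination of points $v+\theta G(v)\in[0,M]^r$ with $v$ in the grid, so $f$ maps the cube into itself. Moreover, $\operatorname{Lip}(\Sigma^{-1}f)\le(1+2\theta\sqrt r)/\sigma_r<L_2$. Thus Lemma 3 applies with $d=r$.

In a cell with no zero vertex, the interpolation has no cancellation. There $\|G\|_1=1$, and so $\|p-f(p)\|\ge\theta/(M\sqrt r)$. Take $M=\lfloor\rho\theta/(2\sqrt r\,\varepsilon)\rfloor$. Any $x$ with $\operatorname{res}(x)\le\varepsilon$ then locates a cell with a zero vertex.

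Each response costs at most $2^r$ evaluations of $G$, as does inspecting the final cell. Hence $2^r(N(\varepsilon)+1)=\Omega(M^{r-1})$. ∎

The iteration of [1] uses one query per step. Once (8) holds, no change of stepsize, use of memory, or learned response model can keep its convergence linear uniformly over $\mathcal L$.

Multiple equilibria are not the cause. Each map of Lemma 4 has the single fixed point $(u_S,\Gamma(u_S,0))$. By Lemma 3, this point determines Player 2's equilibrium action, so the corresponding game has exactly one equilibrium.

Some condition like (8) is necessary. When $n=1$, Algorithm 1 uses one query per round, and hence $O(\log(1/\varepsilon))$ queries for every $L_2$.

## VI. Bilinear Coupling & a Dimension-Free Scheme

The constants in Theorem 1 can grow exponentially with the dimension. When the coupling matrix is constant, its leading direction can instead be separated once and for all. This is a Lyapunov–Schmidt reduction, in the spirit of the recursive projection method [14].

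**Assumption C.1.** The cost has the form $J_1(x,y)=\phi(x)+x^\top Cy+\chi(y)$ with $C\ne0$.

**Theorem 3 (Dominance of the second singular value).** *Suppose A.1–A.3 and C.1 hold, and $q=L_2\sigma_2(C)/\mu<1$. Put*

$$\beta=\frac{L_2\sigma_1(C)}\mu,\qquad K_1=1+\frac\beta{1-q},\qquad\delta=\frac{\mu\varepsilon}{2\sigma_1(C)},\qquad D=\operatorname{diam}X_2.$$

*A deterministic algorithm finds $x$ with $\operatorname{res}(x)\le\varepsilon$ using $O\big((1-q)^{-1}\log^2(2+K_1D/\delta)\big)$ exact queries, with an absolute implied constant.*

*Proof.* The map $R$ extends to all $y\in\mathbb R^{n_2}$ as the minimizer of $\phi(x)+x^\top Cy$ over $X_1$. As in (1), $\mu\|R(y)-R(y')\|\le\|C(y-y')\|$. Let $\nu$ be a unit top right singular vector of $C$, let $P=I-\nu\nu^\top$, and let $\Phi=b\circ R$. Then

$$\|\Phi(y)-\Phi(y')\|\le\beta|\nu^\top(y-y')|+q\|P(y-y')\|.\tag{9}$$

For each $t$, the map $y\mapsto t\nu+P\Phi(y)$ is a $q$-contraction of the hyperplane $\nu^\top y=t$. Let $y(t)$ be its fixed point. Then

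$$y(t)-\Phi(y(t))=\varphi(t)\nu,\qquad\text{where }\varphi(t)=t-\nu^\top\Phi(y(t)).$$

Since $Py(t)=P\Phi(y(t))$, (9) shows that $t\mapsto\Phi(y(t))$ is $\beta/(1-q)$-Lipschitz. Thus $\varphi$ is $K_1$-Lipschitz. It is nonpositive at the left endpoint of the interval $\nu^\top X_2$ and nonnegative at the right endpoint.

Bisect this interval. At a midpoint $t$, start the contraction from $t\nu+P\bar y$ for any $\bar y\in X_2$. This point is within $D$ of $y(t)$. After $O((1-q)^{-1}\log(2+D/\delta))$ steps, the iterate $y$ is within $\delta/2$ of $y(t)$, and so

$$\|y-\Phi(y)-\varphi(t)\nu\|\le\delta.$$

If $\|y-\Phi(y)\|\le2\delta$, return $R(y)$. Its residual is $\|R(y)-R(\Phi(y))\|\le\varepsilon$. Otherwise $|\varphi(t)|>\delta$, and $\varphi(t)$ has the sign of $\nu^\top(y-\Phi(y))$, so bisection can retain a zero of $\varphi$. Once the interval has length at most $\delta/K_1$, we have $|\varphi(t)|\le\delta$ and the algorithm returns. ∎

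## VII. Examples

**A full staircase.** Let $n\ge2$, $X_1=X_2=[-1,1]^n$, and $J_1(x,y)=\frac12\sum_{j=1}^n(x_j-y_j/j)^2$. Then $s_j=1/j$. For noninteger $L_2$, Theorem 2 gives the following.

| Response sensitivity | $N(\varepsilon)$ |
|---|---|
| $0<L_2<1$ | $\Theta(\log(1/\varepsilon))$ |
| $1<L_2<2$ | $\Theta(\log^2(1/\varepsilon))$ |
| $j<L_2<j+1$, with $2\le j<n$ | $\Theta(\varepsilon^{1-j})$ |
| $L_2>n$ | $\Theta(\varepsilon^{1-n})$ |

The dominance condition covers only the first row. The general Brouwer bound is tight only in the last.

**The tug-of-war cart of [1].** In the notation of that paper, let $H=S_u^\top QS_u\succeq0$. Player 1's cost satisfies C.1, with Hessian $0.35I+H$ and coupling $C=0.01I-H$. The reported smoothness constant $0.4857$ gives $\lambda_{\max}(H)\approx0.1357$. Summing the squared impulse responses of the cart gives

$$\operatorname{tr}H=\sum_{i=0}^{14}(15-i)\big[0.0032(1-0.8^i)^2+0.0001\cdot0.64^i\big]\approx0.1487.$$

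All other eigenvalues of $H$ therefore lie in $[0,0.014]$. Hence $\sigma_1(C)\approx0.1257$, while $\sigma_2(C)\le0.01$. The dominance condition certifies opponents with $L_2$ up to about $2.8$. Theorem 3 certifies every $L_2<35$, at the price of one additional logarithm.

## VIII. Conclusion

For a fixed, nondegenerate, piecewise smooth Player 1 and regular $L_2$, the query cost of asymmetric Nash seeking is determined by the number of directions in which the response loop can expand. One such direction squares the logarithm, a second makes the cost of order $1/\varepsilon$, and each further direction adds another factor $1/\varepsilon$.

Three cases remain unresolved. At the finitely many nonregular values of $L_2$, our lower bounds count the indices with $L_2s_j>1$, while our upper bounds count those with $L_2s_j\ge1$. When $r=1$ and (8) fails, a logarithmic gap remains. Finally, we do not know whether deterministic algorithms attain all the rates of Theorem 2.
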